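\documentclass{siamart220329}
\usepackage{amsfonts,amssymb,algorithmic}
\headers{A greedy extended method with deterministic sampling}{}
\title{A greedy extended method with deterministic sampling: least squares with $k$ large singular values in $k^{1/3+o(1)}$ passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Randomized Kaczmarz-type methods solve a dense least-squares problem in nearly linear time when its matrix is well conditioned apart from $k$ large singular values and $k$ is not too large. The best published deterministic bound, that of conjugate gradients, is about $k$ passes over the matrix. We give a deterministic method that reduces the cost to $k^{1/3+o(1)}$ passes, up to logarithmic factors, whenever $k$ is at most a fixed power of the smaller dimension. The matrix may be nonsymmetric, rectangular and rank deficient, and the system may be inconsistent. The method replaces random sampling by a fixed schedule of small submatrices of an encoded copy of the matrix, and uses them to enlarge a search space greedily. We also prove that no deterministic method with a fixed sampling schedule can improve the exponent $1/3$.
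\end{abstract}

\begin{keywords}
Least-squares problem; Extended Kaczmarz method; Deterministic sampling; Outlying singular values; Derandomization
\end{keywords}

\begin{MSCcodes}
65F10; 65F20; 68Q25
\end{MSCcodes}

\section{Introduction}\label{sec1}
Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we seek the least-norm solution $x_\star=A^\dagger b$ of
\begin{equation}\label{ls}
\min_{x\in\mathbb R^n}\|b-Ax\|.
\end{equation}
Complex problems reduce to real ones of twice the size. The randomized extended Kaczmarz method of Zouzias and Freris \cite{ZF} solves \eqref{ls} with two sequences. Column steps drive a vector $z$ to the component of $b$ orthogonal to the range of $A$, and row steps \cite{SV} solve $Ax=b-z$.

Building on greedy selection \cite{BW} and two-subspace projections \cite{Wu}, Zhang, Xiao and Li \cite{ZXL} remove the probabilities from this scheme by taking the two rows and two columns with the largest residuals. These residuals involve the whole matrix, so they bring randomness back in the form of a simple random sample. This raises a basic question. \emph{Can a deterministic method work with small samples of $A$ at most steps, and be provably faster than methods that use all of $A$ at every step?}

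We study this question on a class for which sampling has a large, proven advantage. Suppose that $k$, $\sigma>0$ and $\kappa,\chi\ge1$ are given, and that
\begin{equation}\label{class}
\text{the nonzero singular values of $A$ lie in }[\sigma,\chi\sigma],\qquad
\sigma_{k+1}(A)\le\tau:=\kappa\sigma .
\end{equation}
Such spectra come from regularization and from low-rank data with noise. For a tolerance $0<\varepsilon<1$, put $L=\log_2(3\chi/\varepsilon)$.

Conjugate gradients on the normal equations needs $O(k+\kappa L)$ products with $A$ and $A^T$ \cite{AL}. Derezi\'nski, Epperly and Meyer \cite[Theorem 1.4]{DEM} showed that every algorithm based on such products, randomized or not, needs $\Omega(k+\kappa\log(1/\varepsilon))$ of them. Sampling avoids the factor $k$. For square systems with $\kappa=O(1)$, the randomized block Kaczmarz method of Derezi\'nski and Yang \cite{DY} takes $\tilde O(n^2+nk^{\omega-1})$ operations, where $\omega$ is the matrix multiplication exponent. Derezi\'nski and Sidford \cite{DS} improved this to $\tilde O(n^2+k^\omega)$, again with randomization. To our knowledge, no published deterministic algorithm improves on $n^2k$ when $k$ is a small power of $n$, even with fast matrix multiplication. The difficulty is that a fixed sample, or a fixed block of starting vectors, can miss the leading singular vectors completely.

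Our main result, Theorem \ref{main}, is a deterministic method that returns $x$ with $\|x-x_\star\|\le\varepsilon\|x_\star\|$ in
\begin{equation}\label{bound}
O\big(mn\,k^{1/3+\delta}\kappa^{2/3}L^2+(m+n)k^{C}\big)
\end{equation}
operations. Here $\delta>0$ is arbitrary and $C$ is an absolute constant. We assume $\kappa L\le k$, since otherwise the outliers are not the main cost of conjugate gradients. For square systems with $\kappa=O(1)$, polylogarithmic $L$ and $k\le n^{1/C}$, the deterministic complexity thus drops from $\tilde O(n^2k)$ to $\tilde O(n^2k^{1/3+\delta})$. Theorem \ref{lower} shows that the factor $k^{1/3}\kappa^{2/3}$ is necessary when the sampling schedule is fixed in advance.

These are complexity results. We count exact arithmetic operations, comparisons and square roots, and we use fast rectangular matrix multiplication. We make no claim of practical speed, and the randomized algorithms above remain faster.

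The main idea is to use samples only to collect search directions, never to estimate a residual. A misleading sample can then do harm only by missing a direction. Our samples can miss a strong direction only if many new outliers are involved, and the next full pass discovers all of these at once. With a free parameter $T$, the method makes about $\kappa\sqrt T$ passes that reduce a residual and about $k/T$ passes that discover outliers. Balancing the two gives \eqref{bound}.

Several ingredients come from earlier work. Splitting vectors into segments to enlarge a Krylov space appears in \cite{GMN}, and adaptive enlargement in \cite{Sp}. Deterministic entry sampling by expanders is studied in \cite{BDM}, with additive error bounds for bounded matrices. Our samples are a norm-stable analogue of subspace designs \cite{GK} and of deterministic tests for low-rank matrices \cite{FS}, and they are built from \cite{GLR,GLSS}. Counting greedy steps by a determinant is standard \cite{DPW}. Averaging nested projections to obtain a small commutator is the idea behind quasicentral approximate units \cite{Ar}. The outer loop is the inexact proximal method of \cite{SS}, restarted from averages as in \cite{AHLL}.

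Section \ref{sec2} presents the method and its convergence analysis. Section \ref{sec3} proves the lower bound, and Section \ref{sec4} concludes. Three lemmas are proved in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_j(B)$ is the $j$-th largest singular value of $B$, and $\mathcal R(B)$ is its range. For an orthogonal projector $\Pi$, we write $\Pi^\perp=I-\Pi$. We put $\ell=\log_2(2\chi)\le L$. A factor $T^{o(1)}$ is at most $C_\delta T^\delta$ for any prescribed $\delta>0$, and exponents written $O(1)$ are absolute. In a Kronecker product, $I$ has the order that makes the dimensions agree. If $B$ is partitioned into $N\times N$ blocks $B_{ij}$ of equal size and $\Phi\in\mathbb R^{N\times N}$, then
$$B[\Phi]:=\sum_{i,j}\Phi_{ij}B_{ij}.$$

\section{Greedy extended method with deterministic sampling}\label{sec2}
We treat the two sequences of the extended Kaczmarz method together by means of the skew-symmetric matrix
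$$S=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad S\binom zx=\binom{Ax}{-A^Tz}.$$
Its nonzero singular values lie in $[\sigma,\chi\sigma]$, and $\sigma_{2k+1}(S)\le\tau$. We first construct the samples, then use them to solve shifted systems $(\mu I+S)d=r$, and finally solve \eqref{ls}.

\subsection{Deterministic sampling of rows and columns}
The following lemma takes the place of the law of large numbers. It says that a matrix with few large singular values cannot be small on all the samples unless it is small itself. See Appendix \ref{appA} for the proof.

\begin{lemma}\label{tiles}
Let $T=2^h\ge2$. There are a power of two $N=T^{O(1)}$ and a number $1\le\Lambda\le T^{1/2+o(1)}$ with the following property. For each $p\in\{1,\frac12,\dots,\frac1T\}$ one can construct, deterministically and in $T^{O(1)}$ operations, pairs $(P_J,Q_J)$, $1\le J\le q$, of matrices with $N$ columns and norm at most one. For a square matrix $E$ whose order is a multiple of $N$, call
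$$E_J=(P_J\otimes I)\,E\,(Q_J\otimes I)^T,\qquad 1\le J\le q,$$
its \emph{tiles of density $p$}. Then the following hold.
\begin{enumerate}
\item[(i)] The tiles contain at most $pN^2T^{o(1)}$ blocks in total. They can be computed from the $N^2$ blocks of $E$ by $N^2T^{o(1)}$ additions and scalings of blocks.
\item[(ii)] If $\sigma_{T+1}(E)\le\theta$ and $\|E_J\|\le\theta$ for all $J$, then $\|E\|\le\Lambda\theta/p$.
\end{enumerate}
\end{lemma}

Fix $T$. By adding zero rows and columns to $A$, we may assume that $N$ divides $m$ and $n$. Order the coordinates of $\mathbb R^{m+n}$ in $N$ \emph{segments}, each with $m/N$ coordinates of $z$ followed by $n/N$ coordinates of $x$. Every block of every tile of $S$ then has the form
\begin{equation}\label{block}
S[\Phi]=\begin{pmatrix}0&A[\Phi]\\-A[\Phi^T]^T&0\end{pmatrix}.
\end{equation}
The tiles of $S$ of all $h+1$ densities are computed once, in $mnT^{o(1)}+T^{O(1)}$ operations.

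\subsection{Greedy subspace expansion}
The method stores a subspace $\mathcal W\subseteq\mathbb R^{(m+n)/N}$, and its search space is $\mathcal K=\mathbb R^N\otimes\mathcal W$. To \emph{absorb} a vector means to cut it into segments of length $(m+n)/N$ and add them to $\mathcal W$. The method also stores a subspace $\mathcal Z_B$ for $B=S$ and for every tile $B$ of $S$. All these subspaces start at $\{0\}$ and are never reset.

\begin{algorithm}
\caption{Greedy scan of $B$ on a subspace $\mathcal W'\subseteq\mathcal W$}\label{scan}
\begin{algorithmic}[1]
\STATE Multiply every block of $B$ by an orthonormal basis of $\mathcal W'$.
\WHILE{some unit vector $u$ with all segments in $\mathcal W'$ has $\operatorname{dist}(Bu,\mathcal Z_B)>2\tau$}
\STATE Add $Bu$ to $\mathcal Z_B$, and absorb $Bu$ into $\mathcal W$. The space $\mathcal W'$ stays fixed.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

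The test in line 2 asks whether a small Gram matrix is bounded by $4\tau^2I$. Symmetric elimination decides this and supplies $u$ if the answer is no. The next lemma bounds the number of added vectors.

\begin{lemma}\label{det}
Suppose that $\sigma_{r+1}(B)\le\theta$ and $\|B\|\le\chi\theta$. If $U$ and $V$ each have $g$ unit columns and $|\det(V^TBU)|\ge(2\theta)^g$, then $g\le r\log_2\chi$. In particular, $\dim\mathcal Z_B\le2k\ell$ at all times, for $B=S$ and for every tile $B$ of $S$.
\end{lemma}
\begin{proof}
QR factorizations of $U$ and $V$, Hadamard's inequality and interlacing give
$$|\det(V^TBU)|\le\prod_{j\le g}\sigma_j(B)\le\chi^r\theta^g.$$
This proves the first claim. For the second, note that $S$ and its tiles satisfy the hypotheses with $r=2k$ and $\theta=\tau$. Let $U$ collect the vectors $u$ selected for $B$, and obtain $V$ from $BU$ by Gram--Schmidt. Then $V^TBU$ is triangular, with diagonal entries larger than $2\tau$.
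\end{proof}

Now put
\begin{equation}\label{mu}
\mu=1536(h+1)^2\Lambda\tau,\qquad M=\mu I+S.
\end{equation}
Since $S$ is skew-symmetric, $\|M^{-1}\|\le1/\mu$. The following procedure computes a correction for the system $Md=r$.

\begin{algorithm}
\caption{One sweep with deterministic sampling}\label{sweep}
\begin{algorithmic}[1]
\REQUIRE $r$
\ENSURE $d=\operatorname{Sweep}(r)$
\STATE Absorb $r$ and set $\mathcal W_0=\mathcal W$.
\FOR{$t=1,\dots,T$}
\STATE Set $p_t=2^j/T$, where $2^j$ is the largest power of two dividing $t$.
\STATE Scan all tiles of $S$ of density $p_t$ on $\mathcal W_{t-1}$. Then set $\mathcal W_t=\mathcal W$.
\ENDFOR
\STATE Scan $S$ on $\mathcal W_T$.
\STATE Using the products from this scan, minimize $\|r-Md\|$ over $d\in\mathbb R^N\otimes\mathcal W_T$.
\end{algorithmic}
\end{algorithm}

A sweep has $T$ rounds, but $\sum_tp_t=h/2+1$. It therefore reads only $T^{o(1)}$ times as many blocks as one pass over $S$. Its analysis needs one more lemma, which is proved in Appendix \ref{appB}.

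\begin{lemma}\label{comm}
Let $\Pi_1\preceq\dots\preceq\Pi_g$ be orthogonal projectors, where $g\le2^h$. Suppose that $\|\Pi_j^\perp S\Pi_i\|\le\beta/(j-i+1)$ for all $i\le j$. Then $G=\frac1g\sum_i\Pi_i$ satisfies
$$\|SG-GS\|\le 8\beta(h+1)/g.$$
\end{lemma}

\begin{theorem}\label{halve}
In any sequence of calls of Algorithm \ref{sweep}, every call returns $d$ with $\|r-Md\|\le\|r\|$. All but at most $8k\ell^2/T$ of the calls return $d$ with $\|r-Md\|\le\frac12\|r\|$.
\end{theorem}
\begin{proof}
The first claim holds because $d=0$ is admissible. By Lemma \ref{det}, at most $8k\ell^2/T$ sweeps add more than $T/(4\ell)$ vectors to $\mathcal Z_S$. We show that every other sweep halves the residual. Let such a sweep add $\rho\le T/(4\ell)$ vectors to $\mathcal Z_S$, and let $\Pi_t$ be the orthogonal projector onto $\mathcal K_t=\mathbb R^N\otimes\mathcal W_t$.

\emph{Step 1: the samples miss nothing large.} After the scan of $S$, every vector $Su$ with $u\in\mathcal K_T$ is within $2\tau\|u\|$ of $\mathcal Z_S$. The vectors added to $\mathcal Z_S$ in earlier sweeps lie in $\mathcal K_0$. Hence
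\begin{equation}\label{fresh}
\sigma_{\rho+1}(\Pi_0^\perp S\Pi_T)\le2\tau .
\end{equation}
Let $E=\Pi_t^\perp S\Pi_{t-1}$. By \eqref{fresh}, $\sigma_{T+1}(E)\le2\tau$. If $\pi_t$ is the orthogonal projector onto $\mathcal W_t$, then $\Pi_t=I\otimes\pi_t$, so the tiles of $E$ of density $p_t$ are
$$E_J=(I\otimes\pi_t^\perp)\,S_J\,(I\otimes\pi_{t-1}).$$
After round $t$, all segments of vectors in $\mathcal Z_{S_J}$ lie in $\mathcal W_t$. The stopping rule of the scan therefore gives $\|E_J\|\le2\tau$, and Lemma \ref{tiles}(ii) gives $\|E\|\le2\Lambda\tau/p_t$. Every interval $(i,j]$ contains a multiple $t$ of a power of two larger than $(j-i)/2$. Since the spaces are nested, it follows that
\begin{equation}\label{decay}
\|\Pi_j^\perp S\Pi_i\|\le\frac{\zeta}{j-i}\quad(0\le i<j\le T),\qquad\zeta:=4\Lambda\tau T .
\end{equation}

\emph{Step 2: many of the spaces are nearly invariant.} Put $\zeta'=(h+1)\zeta$ and $\beta=6\zeta'$. Call $t\in\{1,\dots,T-1\}$ \emph{heavy} if $\|\Pi_t^\perp S\Pi_t\|>\beta$, and \emph{light} otherwise. We have
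$$\Pi_t^\perp S\Pi_t=(\Pi_{t+1}-\Pi_t)S(\Pi_t-\Pi_{t-1})+\Pi_{t+1}^\perp S\Pi_t+(\Pi_{t+1}-\Pi_t)S\Pi_{t-1},$$
and the last two terms have norm at most $\zeta$ each. So, if $t_1<\dots<t_s$ are the heavy indices, there are unit vectors
$$u_i\in\mathcal K_{t_i}\ominus\mathcal K_{t_i-1},\qquad v_i\in\mathcal K_{t_i+1}\ominus\mathcal K_{t_i},\qquad v_i^TSu_i>4\zeta'.$$
Both families are orthonormal. Let $B=(v_i^TSu_j)_{i,j}$. By \eqref{decay}, $|B_{ij}|\le\zeta/(i-j)$ for $i>j$. Thus $B$ differs from its upper triangular part $B'$ by at most $\zeta(1+\ln T)\le\zeta'$ in norm. By \eqref{fresh},
$$\sigma_{\rho+1}(B')\le2\tau+\zeta'\le2\zeta',\qquad \|B'\|\le\chi\tau+\zeta'\le2\chi\zeta'.$$
Since $\det B'\ge(4\zeta')^s$, Lemma \ref{det} gives $s\le\rho\ell\le T/4$. Hence the number $g$ of light indices is at least $T-1-T/4\ge T/4$.

\emph{Step 3: a good correction.} Let $G$ be the average of the $\Pi_t$ over the light indices. By \eqref{decay} and the definition of lightness, these projectors satisfy the hypothesis of Lemma \ref{comm} when numbered consecutively. Therefore
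$$\|SG-GS\|\le32\beta(h+1)/T=\mu/2.$$
The vector $d=GM^{-1}r$ lies in $\mathcal K_T$, and $Gr=r$ because $r\in\mathcal K_0$. Consequently
$$\|r-Md\|=\|(SG-GS)M^{-1}r\|\le\tfrac12\|r\|.$$
The minimizer computed by the sweep is at least as good.
\end{proof}

\subsection{The extended method}
The outer iteration first approximates the component $b_\perp$ of $b$ orthogonal to $\mathcal R(A)$ by a vector $z$, and then solves $Ax=b-z$. Let $R=\lceil8\mu/\sigma\rceil$ and $\eta=1/(45\chi)$.

\begin{algorithm}
\caption{Greedy extended method with deterministic sampling}\label{outer}
\begin{algorithmic}[1]
\REQUIRE $A$, $b$
\ENSURE $x$
\STATE Let $z$ be the first component of $\operatorname{Project}(0,(b,0))$.
\STATE Let $x$ be the second component of $\operatorname{Project}((b-z,0),0)$.
\STATE \textbf{Procedure} $\operatorname{Project}(f,w)$: run the following cycle $\lceil L\rceil$ times and return $w$.
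\STATE Set $w_0=w$.
\FOR{$i=0,\dots,R-1$}
\STATE Set $r_i=f-Sw_i$ and $d_i=0$.
\STATE While $\|r_i-Md_i\|>\eta\|r_i\|$, add $\operatorname{Sweep}(r_i-Md_i)$ to $d_i$.
\STATE Set $w_{i+1}=w_i+(r_i-Sd_i)/\mu$.
\ENDFOR
\STATE Set $w=(w_1+\dots+w_R)/R$.
\end{algorithmic}
\end{algorithm}

The following lemma is proved in Appendix \ref{appC}.

\begin{lemma}\label{cycle}
Let $f\in\mathcal R(S)$, and let $w_\star$ be the orthogonal projection of the initial vector $w$ onto $\{w:Sw=f\}$. Each cycle of $\operatorname{Project}$ keeps $w-w_\star$ in $\mathcal R(S)$ and at least halves its norm.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $A$ satisfy \eqref{class} with $\kappa L\le k$, let $b$ be arbitrary, and let $T$ be the least power of two with $T\ge2(k/\kappa)^{2/3}$. Then the deterministic Algorithm \ref{outer} returns $x$ with
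$$\|x-A^\dagger b\|\le\varepsilon\|A^\dagger b\|.$$
For every fixed $\delta>0$, it can be implemented with
$$O\big(mn\,k^{1/3+\delta}\kappa^{2/3}L^2+(m+n)k^C\big)$$
operations, including all preprocessing.
\end{theorem}
\begin{proof}
\emph{Accuracy.} We have $\mathcal R(S)=\mathcal R(A)\times\mathcal R(A^T)$. In the first call, $w_\star=(b_\perp,0)$. By Lemma \ref{cycle}, $b-z\in\mathcal R(A)$ and
$$\|z-b_\perp\|\le2^{-L}\|Ax_\star\|\le\varepsilon\sigma\|x_\star\|/3.$$
Thus $x'=A^\dagger(b-z)$ satisfies $\|x'-x_\star\|\le\varepsilon\|x_\star\|/3$. In the second call, $w_\star=(0,x')$, so $\|x-x'\|\le\frac\varepsilon3\cdot\frac43\|x_\star\|$. The two errors add up to at most $\varepsilon\|x_\star\|$.

\emph{Number of sweeps.} The method solves $2\lceil L\rceil R$ shifted systems, and $R\le\kappa T^{1/2+o(1)}$ by \eqref{mu}. Each system needs $O(\ell)$ halvings of its residual. By Theorem \ref{halve}, the total number of sweeps is
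\begin{equation}\label{count}
O\big(L\ell R+k\ell^2/T\big)\le k^{1/3+o(1)}\kappa^{2/3}L^2 .
\end{equation}

\emph{Cost of a sweep.} Since $\kappa L\le k$, the number \eqref{count} is $k^{O(1)}$. There are $k^{O(1)}$ tiles. Each tile, and $S$ itself, contributes at most $2k\ell$ absorbed vectors by Lemma \ref{det}, and each absorbed vector has $k^{O(1)}$ segments. Hence $\dim\mathcal W\le k^{c}$ throughout, for an absolute constant $c$.

We use Coppersmith's theorem \cite{Co} in the following form: there is an absolute $\alpha>0$ such that an $n_0\times n_0$ matrix can be multiplied deterministically by an $n_0\times\lfloor n_0^\alpha\rfloor$ matrix in $n_0^{2+o(1)}$ operations. Take $n_0=\lceil k^{c/\alpha}\rceil$, and pad $A$ with zeros so that $Nn_0$ divides $m$ and $n$. The padding affects only the second term of the stated bound. By \eqref{block}, one block can then be multiplied by a basis of $\mathcal W$ in $(mn/N^2)k^{o(1)}$ operations.

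By Lemma \ref{tiles}(i) and $\sum_tp_t=h/2+1$, a sweep involves $N^2k^{o(1)}$ blocks, so its products cost $mn\,k^{o(1)}$ operations. The outer loop adds $O(1)$ ordinary products with $S$ per sweep and per shifted system. All remaining work is linear algebra on $k^{O(1)}$ vectors of length $(m+n)k^{O(1)}$, and costs $(m+n)k^{O(1)}$ operations in total. Together with \eqref{count} and the cost of forming the tiles, this proves the theorem.
\end{proof}

\section{Sharpness of the exponent}\label{sec3}
Call a deterministic method \emph{scheduled} if it accesses $A$ as follows. A block count $N\ge2$ and a sequence $\Phi_1,\Phi_2,\dots\in\mathbb R^{N\times N}$ are fixed independently of $A$ and $b$. In its $t$-th query, the method chooses a batch of vectors adaptively and receives their products with $A[\Phi_t]$ and $A[\Phi_t]^T$. A query costs $1/N^2$ of a \emph{pass}, whatever the size of the batch. All other computation is free.

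Block Krylov methods and cyclic block Kaczmarz methods are scheduled. So is Algorithm \ref{outer}, if the schedule reserves a bounded number of passes after each sweep for the outer loop and inserts a dummy sweep when $r_i=0$. By \eqref{count}, it uses $k^{1/3+o(1)}\kappa^{2/3}L^2$ passes and $k^{O(1)}$ query vectors. A bound on the number of query vectors is needed below, since otherwise one pass reveals $A$.

\begin{theorem}\label{lower}
Let $\kappa\ge2$ and $K=(k\kappa^2)^{1/3}\ge40$. Suppose that a scheduled method uses at most $K/40-1$ passes and at most $\nu$ query vectors. Let $n$ be a multiple of $N$ with $n/N\ge\nu+N+K$. Then there are $b$ and $A\in\mathbb R^{n\times n}$, satisfying \eqref{class} with $\sigma=1$ and $\chi=K$, on which its output has $\|x-x_\star\|>\frac25\|x_\star\|$.
\end{theorem}
\begin{proof}
Let $J=\lfloor K/8-1/2\rfloor$. Divide the schedule into phases of $\lfloor N^2/4\rfloor\ge N^2/5$ queries. The method stops within $J$ phases.

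The matrices orthogonal to all $\Phi_t$ and $\Phi_t^T$ of phase $i$ form a space of dimension at least $N^2/2$. The projection $X$ of some matrix unit onto this space therefore has an entry equal to $\|X\|_F^2\ge1/2$. Thus $C_{2i-1}=X/\|X\|$ has norm one and $\|C_{2i-1}\|_F^2\le2$. Let $a_{2i-2}$ and $a_{2i-1}$ be leading right and left singular vectors of it, with $C_{2i-1}a_{2i-2}=a_{2i-1}$.

Put $r=4J+1$. Choose the remaining unit vectors $a_j$, $j\le r$, arbitrarily, and let the remaining $C_j$ be $a_ja_{j-1}^T$. Then $C_ja_{j-1}=a_j$ and $C_j^Ta_j=a_{j-1}$ for all $j$.

Set $\lambda=1-1/(4J+2)$ and $s=\lambda/(1-\lambda^2)\le2J+1\le K/4$. For orthonormal $e_0,\dots,e_r\in\mathbb R^{n/N}$, to be chosen below, put $w_j=a_j\otimes e_j$, $b=(1+s\lambda)w_0$ and
$$A=I+s\sum_{j=1}^{r}\big(C_j\otimes e_je_{j-1}^T-C_j^T\otimes e_{j-1}e_j^T\big)+s\lambda\,w_rw_r^T .$$
The symmetric part of $A$ is at least $I$, so all singular values are at least one. Also $\|A\|\le1+3s\le K$ and
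$$\|A-I\|_F^2\le s^2(4r+1)\le8(2J+1)^3\le k\kappa^2/8.$$
Hence $\sigma_{k+1}(A)\le1+\kappa/2\le\kappa$. The sum in the definition of $A$ maps $w_j$ to $w_{j+1}-w_{j-1}$, where $w_{-1}=w_{r+1}=0$. Substitution shows that $x_\star=\sum_{j=0}^r(-\lambda)^jw_j$.

Fix $e_0$ and run the method. During phase $i$, answer with the matrix formed by $I$ and the terms $j\le2i-2$. At the end of the phase, choose $e_{2i-1}$ and $e_{2i}$ orthogonal to all query vectors so far. After phase $J$, choose the remaining $e_j$ orthogonal to all query vectors and to the $N$ segments of the output $x$. The bound on $n/N$ leaves room for these choices.

The answers agree with the final matrix $A$. Indeed, the term $j=2i-1$ contributes nothing to $A[\Phi_t]$ in phase $i$, by the choice of $C_{2i-1}$. All later terms involve only vectors $e_j$ that are orthogonal to the queries of that phase.

Finally, $x$ is orthogonal to $w_j$ for $j>2J$, and $\lambda^{2J+1}\ge1/2$. Therefore
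$$\frac{\|x-x_\star\|^2}{\|x_\star\|^2}\ge\frac{\lambda^{4J+2}}{1+\lambda^{4J+2}}\ge\frac15>\frac4{25}.$$
\end{proof}

\section{Conclusions}\label{sec4}
We have shown that sampling gives a polynomial speedup for least-squares problems even without randomness.
\begin{itemize}
\item An explicit family of tiles detects every large matrix that has few outlying singular values. No incoherence assumption is needed.
\item Greedy subspace expansion on these tiles solves dense problems with $k$ outliers and $\kappa=O(1)$ at the cost of $k^{1/3+o(1)}L^2$ passes, for $k$ up to a fixed power of the smaller dimension. Conjugate gradients needs order $k$ passes in the worst case.
\item The dependence $k^{1/3}\kappa^{2/3}$ is optimal among scheduled methods, up to the factor $k^{o(1)}L^2$.
\end{itemize}
Theorem \ref{lower} does not cover methods that choose their samples adaptively. Whether these can reach nearly linear time remains open, as does a version of Theorem \ref{main} without fast matrix multiplication.

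\appendix
\section{Proof of Lemma \ref{tiles}}\label{appA}
We use two published results.
\begin{enumerate}
\item[(F1)] \emph{Almost Euclidean subspaces} \cite{GLR}. For large even $H$, a deterministic polynomial-time algorithm constructs a subspace of $\mathbb R^H$ of dimension $H/2$ on which $\|v\|_1\ge\sqrt H\|v\|/D$, where $D=(\log H)^{O(\log\log\log H)}$.
\item[(F2)] \emph{Matrix expander Chernoff bound} \cite{GLSS}. Let $\xi_1,\dots,\xi_t$ be a stationary random walk on the explicit $8$-regular Margulis expander with $q^2$ vertices \cite{HLW}. Let $Y$ map vertices to symmetric $d\times d$ matrices with $0\preceq Y\preceq I$. Then $\frac1t\sum_iY(\xi_i)\preceq\mathbb EY+\frac14I$ except with probability at most $d^2e^{-c_0t}$, where $c_0>0$ is absolute.
\end{enumerate}

\emph{Step 1: frames that tolerate erasures.} Call a matrix with orthonormal columns and rows $f_1^T,\dots,f_q^T$ \emph{$\gamma$-robust} if
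\begin{equation}\label{robust}
\sum_{J\notin\mathcal B}f_Jf_J^T\succeq\gamma I\qquad\text{whenever }|\mathcal B|\le\gamma q .
\end{equation}
Let $v$ lie in the subspace of (F1), and let $|\mathcal B|\le H/(4D^2)$. The entries of $v$ in $\mathcal B$ have $1$-norm at most $\sqrt H\|v\|/(2D)$, so the other entries have Euclidean norm at least $\|v\|/(2D)$. Thus an orthonormal basis of the subspace is $1/(4D^2)$-robust.

As in \cite{IS}, we take Kronecker products. The product of a $\gamma_1$-robust matrix and a $\gamma_2$-robust matrix is $\gamma_1\gamma_2$-robust. Indeed, at most a $\gamma_1$ fraction of the first indices have more than a $\gamma_2$ fraction of their second indices erased, and we apply \eqref{robust} twice.

For large $q=2^a$, take $\lceil\sqrt a\,\rceil$ factors whose row numbers are powers of two, as equal as possible, with product $q$. For small $q$, take the identity. This gives a $\gamma(q)$-robust matrix $F_q\in\mathbb R^{q\times q'}$, where $q'$ is a power of two and
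$$1/\gamma(q)\le q^{o(1)},\qquad q/q'\le q^{o(1)}.$$
It can be applied to a vector in $q^{1+o(1)}$ operations.

\emph{Step 2: the samples.} For a power of two $q$, put $t=\lceil3c_0^{-1}\ln q\rceil$, $w=q^28^{t-1}$, $\gamma=\gamma(q)$ and $\hat\gamma=\gamma(w)$. Choose the least $q\ge2$ for which
\begin{equation}\label{q}
\hat\gamma\ge\frac1q,\qquad\gamma q\ge\frac{16T\ln(1+q)}p+\frac{2T}{\hat\gamma}.
\end{equation}
Since $w=q^{O(1)}$ and $p\ge1/T$, we have $T\le q\le T^{1+o(1)}/p$.

Identify $\{1,\dots,q\}$ with the field $\mathbb F_q$, and fix a subset $\mathcal D$ with $pq$ elements. For $\xi=(\xi',\xi'')\in\mathbb F_q^2$, let
$$\Gamma(\xi)=\{J:\xi'J+\xi''\in\mathcal D\}.$$
For uniform $\xi$, the events $J\in\Gamma(\xi)$ are pairwise independent and have probability $p$. Label the vertices of the expander in (F2) by $\mathbb F_q^2$. For each of its $w$ walks $y=(\xi_1,\dots,\xi_t)$, put $\Gamma_y=\bigcup_i\Gamma(\xi_i)$.

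Let $f_J^T$ be the rows of $F_q$. Index the rows $\hat f_y^T$ of $F_w\in\mathbb R^{w\times w'}$ by the walks, and let $\hat F_J$ consist of the rows with $J\in\Gamma_y$. There are at most $tpw$ such rows. Let $N$ be the largest of the numbers $2$, $q'$ and $w'$ over all $p$, and define
$$P_J=f_J^T\otimes I_{N/q'},\qquad Q_J=\hat F_J\otimes I_{N/w'} .$$
These matrices have norm at most one. The tiles contain at most $tpN^2(q/q')(w/w')$ blocks, and they are submatrices of $(F_q\otimes I)E(F_w\otimes I)^T$. This proves (i).

\emph{Step 3: most samples see a given subspace.} Let $\mathcal V$ be a subspace of dimension at most $T$ in the domain of $E$. Call $J$ \emph{bad} if there is a unit vector $v_J\in\mathcal V$ with
$$\|(Q_J\otimes I)v_J\|^2\le\hat\gamma p/4 .$$
We claim that at most $\gamma q$ indices are bad.

Start with the set $\mathcal B$ of all bad indices, and regard $\Omega=I+\sum_{J\in\mathcal B}v_Jv_J^T$ as an operator on $\mathcal V$. While some $J\in\mathcal B$ has $v_J^T\Omega^{-1}v_J>p/16$, delete it from $\mathcal B$ and update $\Omega$. This is the outlier removal procedure of \cite{DV}. Each deletion multiplies $\det\Omega$ by at most $e^{-p/16}$, and $1\le\det\Omega\le(1+q)^T$. So at most $16T\ln(1+q)/p$ indices are deleted.

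For the remaining set $\mathcal B$, put $\bar v_J=\Omega^{-1/2}v_J$ and
$$X(\xi)=\Omega^{-1}+\frac1p\sum_{J\in\mathcal B\cap\Gamma(\xi)}\bar v_J\bar v_J^T .$$
Then $X\succeq0$ and $\mathbb EX=I$. Pairwise independence gives
$$\mathbb E(X-I)^2=\frac{1-p}p\sum_{J\in\mathcal B}\|\bar v_J\|^2\,\bar v_J\bar v_J^T\preceq\tfrac1{16}I .$$
Let $Y$ be the positive part of $I-X$. Then $0\preceq Y\preceq I$ and $X\succeq I-Y$. Moreover, $Y\preceq\frac18I+2(X-I)^2$, so $\mathbb EY\preceq\frac14I$.

Call a walk \emph{regular} if $\frac1t\sum_iX(\xi_i)\succeq\frac12I$. By (F2), the fraction of irregular walks is at most $T^2q^{-3}\le1/q\le\hat\gamma$. Since $\Gamma(\xi_i)\subseteq\Gamma_y$, every regular walk $y$ satisfies
\begin{equation}\label{reg}
\sum_{J\in\mathcal B\cap\Gamma_y}v_Jv_J^T\succeq\frac p2\Big(\sum_{J\in\mathcal B}v_Jv_J^T-\Pi_{\mathcal V}\Big),
\end{equation}
where $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$.

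Let $H_y=\hat f_y\hat f_y^T\otimes I$. By \eqref{robust}, the sum of the $H_y$ over the regular walks lies between $\hat\gamma I$ and $I$. Take the trace of \eqref{reg} against $H_y$ and sum over these walks. The irregular walks contribute nonnegative terms, so
$$\frac{\hat\gamma p}4|\mathcal B|\ge\sum_{J\in\mathcal B}\|(Q_J\otimes I)v_J\|^2=\sum_y\sum_{J\in\mathcal B\cap\Gamma_y}v_J^TH_yv_J\ge\frac p2\big(\hat\gamma|\mathcal B|-T\big).$$
Hence $|\mathcal B|\le2T/\hat\gamma$, and the claim follows from \eqref{q}.

\emph{Step 4: proof of (ii).} Write $E=E'+E''$ with $\operatorname{rank}E'\le T$ and $\|E''\|\le\theta$. Every tile of $E'$ has norm at most $2\theta$. Apply Step 3 to the row space $\mathcal V$ of $E'$. If $J$ is not bad, then
$$\|(P_J\otimes I)E'\|^2\le\frac4{\hat\gamma p}\|E'_J\|^2\le\frac{16\theta^2}{\hat\gamma p}.$$
By \eqref{robust}, every unit vector $u$ satisfies
$$\gamma\|E'u\|^2\le\sum_{J\text{ not bad}}\|(P_J\otimes I)E'u\|^2\le\frac{16q\theta^2}{\hat\gamma p}.$$
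Therefore $\|E\|\le\theta+4\theta\sqrt{q/(\gamma\hat\gamma p)}$. We may take $\Lambda$ to be the largest value of $1+4\sqrt{pq/(\gamma\hat\gamma)}$ over all $p$, which is at most $T^{1/2+o(1)}$.

\section{Proof of Lemma \ref{comm}}\label{appB}
Set $\Pi_i=0$ for $i\le0$ and $\Pi_i=I$ for $i>g$. The hypothesis then holds for all integers $i\le j$. For $1\le i\le g$ and $0\le l\le h$, define
$$B_{i,l}=(\Pi_{i+2^l}-\Pi_i)\,S\,(\Pi_i-\Pi_{i-2^l}),\qquad B_{i,-1}=0 .$$
Then $B_{i,h}=\Pi_i^\perp S\Pi_i$ and $\|B_{i,0}\|\le\beta$. For $l\ge1$ and $a=2^{l-1}$,
$$B_{i,l}-B_{i,l-1}=(\Pi_{i+2a}-\Pi_{i+a})S(\Pi_i-\Pi_{i-2a})+(\Pi_{i+a}-\Pi_i)S(\Pi_{i-a}-\Pi_{i-2a}).$$
Each of the two terms has norm at most $\beta/a$. Hence $\|B_{i,l}-B_{i,l-1}\|\le4\beta/2^l$ for all $l\ge0$.

For $i$ in one residue class modulo $2^l$, these differences have mutually orthogonal row spaces and mutually orthogonal column spaces. Their sum over the class therefore has norm at most $4\beta/2^l$. Summing over the $2^l$ classes and over $l$ gives
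$$\Big\|\sum_{i=1}^g\Pi_i^\perp S\Pi_i\Big\|\le4\beta(h+1).$$
Since $S\Pi_i-\Pi_iS=\Pi_i^\perp S\Pi_i+(\Pi_i^\perp S\Pi_i)^T$, the lemma follows.

\section{Proof of Lemma \ref{cycle}}\label{appC}
Let $e_i=w_i-w_\star$. The initial error and all increments $w_{i+1}-w_i$ lie in $\mathcal R(S)$, so all $e_i$ do. Put $U=\mu M^{-1}$. Both $U$ and $I-U=SM^{-1}$ have norm at most one. Since $r_i=-Se_i$, the update reads
$$e_{i+1}=Ue_i+\mu^{-1}(I-U)(r_i-Md_i).$$
The last term has norm at most $\eta\chi\sigma\|e_i\|/\mu\le\|e_i\|/(5R)$, because $R\le9\mu/\sigma$. By induction,
$$\|e_i-U^ie_0\|\le\big((1+\tfrac1{5R})^i-1\big)\|e_0\|\le\tfrac14\|e_0\|\qquad(i\le R).$$
Next, $SU=\mu(I-U)$ gives $S\sum_{i=1}^RU^i=\mu(I-U^R)$. The space $\mathcal R(S)$ is invariant under $U$, and $\|Sv\|\ge\sigma\|v\|$ on it. Therefore
$$\Big\|\frac1R\sum_{i=1}^RU^ie_0\Big\|\le\frac{2\mu}{R\sigma}\|e_0\|\le\tfrac14\|e_0\|.$$
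Adding the two bounds proves the lemma.

\end{document}
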